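# Which Multi-marginal Wasserstein Distances Are Tractable? A Dichotomy via Shared Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-marginal Wasserstein distance couples many distributions so as to minimize the average distance between their samples. Its use in multi-domain learning raises two questions: (i) can it be represented by potentials that all domains share, and (ii) can it be computed when the domains are numerous? We answer both for every ground metric space. If the ground distance has finite shattering dimension at every relative margin, then polynomially many shared potentials give a $(1+\varepsilon)$-approximation in polynomial time. This covers all $L_p$ spaces with $1\le p<\infty$, in any dimension. In every other space, instances with $n$ atoms need $n^{\Theta(\varepsilon^{-2}\log n)}$ shared potentials and, under Gap-ETH, that much time. For unrestricted metrics we determine the whole trade-off. Under Gap-ETH, ratio $\alpha\in(1,2)$ takes time $\exp\Theta\big(\ln^2 n/\ln\frac1{\alpha(2-\alpha)}\big)$, so the classical factor 2 is the best constant attainable in polynomial time.

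## 1 Introduction

Multi-domain translation seeks one joint correspondence among many distributions. In the multi-marginal Wasserstein GAN (MWGAN), Cao et al. [1] measure such a correspondence by the sum of all pairwise distances. The resulting transport problem has exponentially many dual constraints, so they replace its potentials by multiples of one shared function. This leaves two questions.

First, how much sharing is possible? One function with fixed weights can report zero for distinct distributions (Remark 1). It is natural to allow a family of shared functions and ask how large it must be.

Second, is the distance really intractable? Coupling all $m$ domains optimally to the best single hub loses a factor of at most $2-2/m$, by the argument of [2]. To our knowledge, no constant ratio below 2 was known for general metrics, even in quasi-polynomial time, and no constant ratio above 1 had been ruled out.

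We show that one geometric property of the ground space decides both questions. Our results are the following.

- We give a linear program built from a *dictionary* of shared potentials. It returns a nearly optimal coupling and nearly optimal Kantorovich potentials (Theorem 1).
- We classify all metric spaces. Either dictionaries have polynomial size, or they need size $n^{\Theta(\varepsilon^{-2}\log n)}$. In the second case no algorithm is faster under Gap-ETH (Theorem 2).
- For unrestricted metrics we find the optimal running time at every ratio between 1 and 2, up to a constant factor in the exponent (Theorem 3).

## 2 Related Work

**Multi-marginal transport.** Solvers for general costs take time exponential in the number of marginals [3]. Altschuler and Boix-Adserà give polynomial algorithms for several structured costs [4]. They also ask which further costs are tractable, and prove hardness for general pairwise costs at inverse-polynomial additive accuracy [5]. Their reduction does not preserve a constant ratio. Wang and Xie recently obtained an approximation scheme for Euclidean Wasserstein barycenters in arbitrary dimension (see the account in [6]). That is the closest precedent for the Euclidean case of our algorithm.

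**Dense constraint satisfaction.** Our algorithms adapt exhaustive sampling followed by linear programming [7], weighting by distance [8], and the use of VC dimension to bound covers of convex hulls [9]. The running time $n^{O(\varepsilon^{-2}\log n)}$ and birthday repetition come from the study of free games [10, 11]. Golowich [12] gives fine-grained lower bounds for those games. We also use Manurangsi's biclique counting [13].

Hardness of games does not directly transfer to transport. A reduction must write down the marginals of a cheap coupling without knowing the solution that the coupling encodes. We achieve this by secret sharing, as in zero-knowledge proofs [14].

## 3 Problem Definition

**Notation.** An *instance* is a finite metric space $(Y,d)$ with $m\ge2$ probability measures $\mu_1,\dots,\mu_m$ whose supports cover $Y$. All data are rational. Its size is $n=\sum_i|\operatorname{supp}\mu_i|$. A *tuple* is an element $\mathbf x=(x_1,\dots,x_m)$ of $\prod_i\operatorname{supp}\mu_i$. Put
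$$U_{\mathbf x}(y)=\frac1m\sum_j d(y,x_j),\qquad c(\mathbf x)=\frac1{m^2}\sum_{i,j}d(x_i,x_j)=\frac1m\sum_iU_{\mathbf x}(x_i).$$
Up to normalization, $c$ is the pairwise cost of [1].

**Problem 1 (Multi-marginal Wasserstein distance).** Compute $W=\min_\pi\mathbb E_\pi\, c(\mathbf x)$, where $\pi$ ranges over the couplings of $\mu_1,\dots,\mu_m$.

An algorithm has *ratio* $\alpha$ if it returns a number in $[W,\alpha W]$. Running times omit a factor polynomial in the bit length of the input.

**Ground spaces.** Distances in a metric space $\mathcal X$ are available only to finite precision. An instance is *over $\mathcal X$ with precision $\eta$* if there are a map $\iota:Y\to\mathcal X$ and a scale $\lambda>0$ such that
$$\lambda\, d_{\mathcal X}(\iota y,\iota y')\le d(y,y')\le(1+\eta)\lambda\, d_{\mathcal X}(\iota y,\iota y')\qquad(y,y'\in Y).$$
The algorithm receives only the distance matrix and the measures.

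**Remark 1.** MWGAN maximizes $\sum_i\lambda_i\int f\,d\mu_i$ for fixed weights with $\sum_i\lambda_i=0$. If $m\ge3$, there is a small nonconstant vector $t$ with $\sum_i\lambda_it_i=0$. For $\mu_i=\mathrm{Bernoulli}(\frac12+t_i)$ the objective vanishes for every $f$, although $W>0$. So this relaxation guarantees no finite ratio.

## 4 Dictionaries of Shared Potentials

### 4.1 A New Primal Formulation

We move the sharing to the primal side. The function $U_{\mathbf x}$ prices the points of all domains at once, and we look for a few functions that can replace it.

**Definition 1 (Dictionary).** A function $u:Y\to\mathbb R$ *$\alpha$-serves* a tuple $\mathbf x$ if
$$u\ge U_{\mathbf x}\ \text{ on }Y\qquad\text{and}\qquad\frac1m\sum_iu(x_i)\le\alpha\,c(\mathbf x).$$
A finite set $\mathcal U$ is an *$\alpha$-dictionary* if each tuple is $\alpha$-served by some $u\in\mathcal U$.

**Problem 2 (Dictionary program).** Over numbers $w_u\ge0$ and nonnegative measures $\mu_i^u$ on $\operatorname{supp}\mu_i$, minimize $\frac1m\sum_{u\in\mathcal U}\sum_i\int u\,d\mu_i^u$ subject to
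$$\sum_u\mu_i^u=\mu_i,\qquad\mu_i^u(Y)=w_u,\qquad\frac1m\sum_j\int d(y,x)\,d\mu_j^u(x)\le w_u\,u(y)\quad(y\in Y).\tag{1}$$

**Theorem 1.** *Let $\mathcal U$ be an $\alpha$-dictionary, and take an optimal solution of Problem 2, with value $V$. Then $\pi=\sum_{u:\,w_u>0}w_u\bigotimes_i(\mu_i^u/w_u)$ is a coupling and*
$$W\le\mathbb E_\pi c\le V\le\alpha W.$$
*If $f_i$ are optimal multipliers of the constraints $\sum_u\mu_i^u=\mu_i$, then $\sum_i\int f_i\,d\mu_i=V$, and $\sum_if_i(x_i)\le\alpha c(\mathbf x)$ for every tuple.*

Thus the functions $f_i/\alpha$ satisfy all the constraints of the discrete dual problem of [1] and attain at least $W/\alpha$. Under $\pi$, the domains are independent given one latent code $u$.

> **Algorithm 1.** Enumerate a dictionary, solve Problem 2, and return $V$, $\pi$ and $(f_i/\alpha)_i$.

Solving the program takes time polynomial in $n$ and $|\mathcal U|$.

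### 4.2 Dictionaries for Arbitrary Metrics

Each potential that we construct is specified by a hub, a scale and a few anchor points. In the next two lemmas the rational parameter is fixed, $n$ is sufficiently large, and the implied constants are absolute. Both dictionaries can be listed within the stated bounds.

**Lemma 1.** *For $0<\varepsilon\le1$, every instance has a $(1+6\varepsilon)$-dictionary of size $\exp O(\varepsilon^{-2}\ln^2n)$.*

**Lemma 2.** *For $0<\delta\le\delta_1:=2^{-144}/1152$, every instance has a $(2-\delta)$-dictionary of size $\exp O(\ln^2n/\ln(1/\delta))$.*

## 5 Theoretical Analysis

The deciding property is a scale-free form of the shattering dimension of [15].

**Definition 2 (Tame and wild spaces).** Let $s_{\mathcal X}(\gamma)$ be the supremum of the integers $t$ for which there are points $x_1,\dots,x_t$ and $(y_S)_{S\subseteq[t]}$ in $\mathcal X$, and numbers $a\ge0$ and $D>0$, such that all the points lie within distance $D$ of each other and
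$$d_{\mathcal X}(x_i,y_S)\le a\quad(i\in S),\qquad d_{\mathcal X}(x_i,y_S)\ge a+\gamma D\quad(i\notin S).$$
The space is *tame* if $s_{\mathcal X}(\gamma)<\infty$ for every $\gamma>0$, and *wild* otherwise.

The lower bounds on time use the randomized Gap Exponential Time Hypothesis, in its standard bounded-occurrence form [11, 16].

**Hypothesis (Gap-ETH).** There are constants $\zeta,\rho>0$ and $\Delta$ with the following property. Consider 3-CNF formulas with $M$ clauses, three distinct variables per clause, and at most $\Delta$ occurrences per variable. No bounded-error algorithm running in time $O(2^{\rho M})$ distinguishes satisfiable formulas from *far* formulas, in which every assignment violates at least $\zeta M$ clauses.

**Theorem 2 (Dichotomy).** *Let $\mathcal X$ be any metric space.*

*(i) Suppose $\mathcal X$ is tame. For every $\varepsilon>0$ there are $k$ and $\eta>0$ such that every instance over $\mathcal X$ with precision $\eta$ has a $(1+\varepsilon)$-dictionary of size at most $n^k$. On these instances Algorithm 1 achieves ratio $1+\varepsilon$ in deterministic polynomial time.*

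*(ii) Suppose $\mathcal X$ is wild. There are $\kappa,\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0)$ and $\eta>0$, the following hold for instances over $\mathcal X$ with precision $\eta$.*

- *(a) There are arbitrarily large instances whose $(1+\varepsilon)$-dictionaries all have at least $\exp(\kappa\varepsilon^{-2}\ln^2n)$ elements.*
- *(b) Under Gap-ETH, no algorithm achieves ratio $1+\varepsilon$ in time $O(\exp(\kappa\varepsilon^{-2}\ln^2n))$.*

Lemma 1 matches both bounds in (ii). Parts (i) and (ii)(a) are unconditional.

For unrestricted metrics, put
$$\psi(\alpha)=\ln\frac1{\alpha(2-\alpha)}.$$
Then $\psi(1+\varepsilon)\sim\varepsilon^2$ as $\varepsilon\to0$, and $\psi(2-\delta)\sim\ln(1/\delta)$ as $\delta\to0$.

**Theorem 3 (Time versus accuracy).** *There is an absolute constant $K$ such that, for each fixed $\alpha\in(1,2)$, Algorithm 1 achieves ratio $\alpha$ on all sufficiently large instances in time $\exp(K\ln^2n/\psi(\alpha))$.*

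*Under Gap-ETH there is $\kappa>0$, independent of $\alpha$, such that no algorithm achieves ratio $\alpha$ in time $O(\exp(\kappa\ln^2n/\psi(\alpha)))$. This holds even if all nonzero distances are 1 or 2.*

**Remark 2.** Our reductions can also be composed with Dinur's quasi-linear PCP [17]. Randomized ETH alone then excludes polynomial time in Theorems 2(ii)(b) and 3.

## 6 Examples

**Proposition 1.** *The following classification holds.*

| Ground space | Class |
|---|---|
| $L_p$ and $\ell_p$ for $1\le p<\infty$, including the Euclidean setting of [1] | tame |
| Doubling spaces, and spaces whose balls have finite VC dimension | tame |
| $\ell_\infty$ | wild |
| Schatten classes $S_p$ for $1\le p\le\infty$, $p\ne2$ | wild |
| The $p$-Wasserstein space over $\mathbb R^3$ for $1<p<\infty$ | wild |

So the $\ell_1$ norm admits a polynomial approximation scheme, while under Gap-ETH the trace norm does not. Tameness is not a bi-Lipschitz invariant: an equilateral space is tame, but a space with distances $1$ and $1.01$ can be wild.

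## 7 Conclusion

Polynomially many shared potentials approximate the multi-marginal Wasserstein distance exactly when the ground space is tame. Under Gap-ETH, no other algorithm enlarges this class. Our exponents are large, and we make no claim of practical efficiency. The best polynomial-time ratio for a particular wild space, such as the trace class, remains open.

---

# Supplementary Materials

**Organization.** Section A states the cited tools. Sections B and C prove Theorem 1 and Lemmas 1–2. Sections D, E and F prove Theorem 2, Theorem 3 and Proposition 1.

## A Preliminaries

We use Ramsey's theorem, the Chernoff–Hoeffding bounds, and the following two results.

**Fact 1 (Uniform convergence [15]).** Let $\mathcal F$ be a class of $[0,1]$-valued functions on a finite set. Let $v(\gamma)$ bound the size of every set $T$ with this property: for some level $a$ and every $S\subseteq T$, some $f\in\mathcal F$ is at most $a$ on $S$ and at least $a+\gamma$ on $T\setminus S$. For each $\xi>0$ there is $k$, depending only on $\xi$ and the function $v$, such that $k$ independent samples from any distribution estimate the means of all $f\in\mathcal F$ within $\xi$, with positive probability.

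**Fact 2 (Induced bipartite Ramsey theorem [18]).** For every finite bipartite graph $H$ and every number of colours, there is a finite bipartite graph $H'$ such that each edge colouring of $H'$ contains an induced, side-preserving copy of $H$ whose edges have one colour.

Let $\Lambda(k)$ be the expected absolute value of a sum of $k$ independent uniform signs. Then $\Lambda(k)=\sqrt{2k/\pi}+O(1)$ and $\Lambda(k)\ge\sqrt{k/3}$.

**Hubs and scales.** Given a tuple $\mathbf x$, let its *hub* $o$ be a point $x_i$ minimizing $U_{\mathbf x}(x_i)$. Put $r_j=d(x_j,o)$ and $R=\frac1m\sum_jr_j$, so that $R\le c(\mathbf x)$. The Gromov product satisfies
$$G(y,x):=\tfrac12\big(d(y,o)+d(x,o)-d(y,x)\big)\in\big[0,\ \min\{d(y,o),d(x,o)\}\big].$$
With $\bar G(y)=\frac1m\sum_jG(y,x_j)$, we have
$$U_{\mathbf x}(y)=d(y,o)+R-2\bar G(y).\tag{2}$$
If $R=0$, then $d(\cdot,o)$ serves $\mathbf x$ exactly. We put these functions in every dictionary and assume $R>0$ from now on.

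Let $\mathcal R_\varepsilon$ consist of the numbers $d(y,y')(1+\varepsilon)^{-t}$ with $y,y'\in Y$ and integer $0\le t\le\log_{1+\varepsilon}m$. It has $O_\varepsilon(n^2\log n)$ elements. Since $\max_jr_j/m\le R\le\max_jr_j$, it contains some $\tilde R\in[R,(1+\varepsilon)R]$.

## B Proof of Theorem 1

The first two constraints in (1) make $\pi$ a coupling. Adding the nonnegative terms with $i=j$ and using the third constraint gives
$$\mathbb E_\pi c\le\sum_{u:\,w_u>0}\frac1{m^2w_u}\sum_{i,j}\iint d(y,x)\,d\mu_j^u(x)\,d\mu_i^u(y)\le\frac1m\sum_{u,i}\int u\,d\mu_i^u=V.$$

Conversely, assign to each tuple a potential that serves it. Split an optimal coupling according to this assignment. Let $w_u$ and $\mu_i^u$ be the mass and the marginals of the part assigned to $u$. Integrating the two inequalities of Definition 1 shows that this solution is feasible, with value at most $\alpha W$.

The measures $\mu_i$ are the only nonzero right-hand sides of the program. Strong duality therefore gives $\sum_i\int f_i\,d\mu_i=V$. Now replace these right-hand sides by $\delta_{x_i}$. The dual feasible set is unchanged, and the primal value is at most $\alpha c(\mathbf x)$. Weak duality gives $\sum_if_i(x_i)\le\alpha c(\mathbf x)$. ∎

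## C Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For $z\ne o$, let
$$h_z(y)=\frac{d(y,z)-d(y,o)}{d(z,o)}\in[-1,1].$$
Draw $z=x_j$ with probability $r_j/(mR)$. Then $U_{\mathbf x}(y)=d(y,o)+R\,\mathbb Eh_z(y)$.

Let $k=\lceil2\varepsilon^{-2}\ln(4n)\rceil$. By Hoeffding's inequality and a union bound over $Y$, there are anchors $z_1,\dots,z_k$ such that $\hat h=\frac1k\sum_lh_{z_l}$ is within $\varepsilon$ of $\mathbb Eh_z$ everywhere. Put
$$u(y)=d(y,o)+\tilde R\,(\hat h(y)+2\varepsilon).$$
Since $|\tilde R\hat h-R\,\mathbb Eh_z|\le2\varepsilon R$, we get $0\le u-U_{\mathbf x}\le6\varepsilon R$. Thus $u$ $(1+6\varepsilon)$-serves $\mathbf x$. Listing all hubs, scales and anchors gives at most $n^{k+1}|\mathcal R_\varepsilon|$ functions. ∎

**Proof of Lemma 2.** Choose $\tilde R\in\mathcal R_\delta\cap[R,(1+\delta)R]$. If $R\le\frac34c(\mathbf x)$, then $d(\cdot,o)+\tilde R$ serves $\mathbf x$ with ratio $\frac34(2+\delta)\le2-\delta$.

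Otherwise, for independent uniform indices $i,j$,
$$\mathbb E\,G(x_i,x_j)=R-\tfrac12c(\mathbf x)\ge R/3,\qquad\mathbb E\,G(x_i,x_j)^2\le\mathbb E\,r_ir_j=R^2.$$
Let $\tau=\tilde R/8\le R/6$, and let $q(y)$ be the fraction of indices $j$ with $G(y,x_j)\ge\tau$. Cauchy–Schwarz gives $\frac1m\sum_iq(x_i)\ge1/36$.

Put $\beta=1152\delta\le2^{-144}$ and $k=\lceil144\ln(144n)/\ln(1/\beta)\rceil$. Sample $k$ anchors independently and uniformly from the tuple. Let $E$ be the set of $y\in Y$ such that $G(y,z)\ge\tau$ for at least $k/72$ anchors $z$.

The expected fraction of indices with $x_i\in E$ is at least $1/36-1/72=1/72$. A point with $q(y)<\beta$ lies in $E$ with probability at most
$$2^k\beta^{k/72}\le\beta^{k/144}\le\frac1{144n}.$$
Hence some sample has $q\ge\beta$ throughout $E$, and $x_i\in E$ for at least $m/144$ indices. For this sample, put
$$u(y)=d(y,o)+\tilde R-2\tau\beta\,\mathbf 1_E(y).$$
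Since $\bar G\ge\tau q$, equation (2) gives $u\ge U_{\mathbf x}$. Also
$$\frac1m\sum_iu(x_i)\le R+\tilde R(1-2\delta)\le(2-\delta)R\le(2-\delta)c(\mathbf x).$$
The function $u$ is determined by the hub, the scale and the anchors. Since $\ln(1/\beta)\ge\frac12\ln(1/\delta)$, the size bound follows. ∎

## D Proof of Theorem 2

### D.1 Tame spaces

We construct a $(1+21\varepsilon)$-dictionary for rational $\varepsilon\le1$, with $\eta=\varepsilon^2/8$.

Let $Y_0=\{y:d(y,o)\le R/\varepsilon\}$ and $D=2R/\varepsilon$. At most $\varepsilon m$ points of the tuple lie outside $Y_0$. Replace them by $o$, and call the resulting list $\mathbf x'$.

On $Y_0$, consider the functions $x\mapsto\lambda d_{\mathcal X}(\iota y,\iota x)/D$ for $y\in Y_0$. They satisfy the assumption of Fact 1 with $v=s_{\mathcal X}$, and they differ from $d(y,\cdot)/D$ by at most $\eta$. Taking $\xi=\varepsilon^2/4$, we obtain anchors $z_1,\dots,z_k$ with $k=k(\mathcal X,\varepsilon)$ and
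$$\Big|\frac1k\sum_ld(y,z_l)-\frac1m\sum_jd(y,x'_j)\Big|\le(\xi+2\eta)D=\varepsilon R\qquad(y\in Y_0).\tag{3}$$
Let $\hat G(y)=\frac1k\sum_lG(y,z_l)$. We claim that
$$|\hat G(y)-\bar G(y)|\le2\varepsilon\big(R+d(y,o)\big)\qquad(y\in Y).\tag{4}$$

For $y\in Y_0$, apply (3) at $y$ and at $o$. This shows that $\hat G(y)$ is within $\varepsilon R$ of $\frac1m\sum_jG(y,x_j')$. The latter is within $\varepsilon d(y,o)$ of $\bar G(y)$, because $G(y,o)=0$ and $0\le G(y,x_j)\le d(y,o)$.

For $y\notin Y_0$, both $\hat G(y)$ and $\bar G(y)$ lie in $[0,(1+\varepsilon)R]$, by (3) at $o$. Since $R<\varepsilon d(y,o)$, this proves (4).

Now define
$$u(y)=(1+4\varepsilon)\big(d(y,o)+\tilde R\big)-2\hat G(y).$$
By (2) and (4),
$$0\le u(y)-U_{\mathbf x}(y)\le8\varepsilon\big(R+d(y,o)\big)+5\varepsilon R.$$
Averaged over $y=x_i$, the right side is $21\varepsilon R\le21\varepsilon c(\mathbf x)$. There are at most $n^{k+1}|\mathcal R_\varepsilon|$ such functions, and each is computed from the distance matrix. Rescaling $\varepsilon$ and applying Theorem 1 proves (i). ∎

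### D.2 The structure of wild spaces

Four numbers $a,b,p_L,p_R$ assign distances to the vertices of any bipartite graph. Edges get $a$, other pairs across the two sides get $b$, and distinct vertices on the left or on the right get $p_L$ or $p_R$.

**Lemma 3.** *If $\mathcal X$ is wild, there is $g>0$ with the following property. For each $\eta>0$ there are rationals $a,b,p_L,p_R\in(0,2]$, with $b-a\ge g$, that turn every finite bipartite graph into a metric space over $\mathcal X$ with precision $\eta$.*

*Proof.* Fix $\gamma$ with $s_{\mathcal X}(\gamma)=\infty$, and rescale each shattered configuration so that $D=1$. Call $x_i$ and $y_S$ adjacent if $i\in S$. Colour distances by a partition of $[0,1]$ into $k$ intervals of length $1/k$.

First we realize any bipartite graph with at most $t$ vertices per side so that each side is monochromatic. Let $r$ be large. By Ramsey's theorem, a sufficiently large configuration contains $t2^r$ points $x_i$ whose mutual distances have one colour. Index them by $(w,h)\in\{0,1\}^r\times[t]$, and put $S_l=\{(w,h):w_l=1\}$. By Ramsey's theorem again, $t$ of the points $y_{S_1},\dots,y_{S_r}$ have mutual distances of one colour. Every subset of these $t$ points is the neighbourhood of at least $t$ of the chosen $x_i$. So the desired graph occurs as an induced subgraph.

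Next, given $H$, take $H'$ from Fact 2. Applying Fact 2 to bipartite complements gives $H''$ such that each colouring of its non-edges contains an induced $H'$ with monochromatic non-edges. Realize $H''$ as above. Inside it we find a copy of $H$ in which each of the four kinds of pairs has one colour.

Do this for every $k$, with $H=H_k$ containing all bipartite graphs that have at most $k$ vertices per side. Along a subsequence the four distances converge, and the limits satisfy $b-a\ge\gamma$. They obey every triangle inequality that occurs in a bipartite graph. In particular $p_L,p_R\ge b-a$ and $a\ge p_L/2$, so all four are positive.

Every finite bipartite graph with these limiting distances therefore embeds in $\mathcal X$ with distortion arbitrarily close to 1. Add a small constant to the four numbers to make all triangle inequalities strict, and then perturb them to rationals. This proves the lemma with $g=\gamma/2$. ∎

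A *two-sided instance* uses such a metric, with $J$ domains on each side and pairwise disjoint supports. Let $\varphi(\mathbf x)$ be the fraction of the $J^2$ left–right pairs of a tuple that are edges. Then
$$c(\mathbf x)=c_*-\tfrac12(b-a)\varphi(\mathbf x)\le2,\tag{5}$$
where $c_*$ depends only on $J$ and the four distances.

### D.3 The lower bound for dictionaries

Let $B$ be the largest odd integer below $g^2/(3072\varepsilon^2)$, and put $s=\Lambda(B)/B\ge(3B)^{-1/2}$. Then $gs/16>2\varepsilon$.

For large $r$, let $k=Br$, and split $[k]$ into $r$ cells of size $B$. Write $e(i)$ for the cell of $i$. A greedy choice gives a code $\mathcal C\subseteq[2^r]^k$ whose distinct words agree in at most $k/2$ positions, with
$$|\mathcal C|\ge\frac{2^{rk}}{2^k\,2^{rk/2}}\ge2^{Br^2/4}.$$

Build a two-sided instance with $J=k^3$ and uniform marginals.

- The left domains are $k^2$ copies of each $i\in[k]$, with atoms labelled by $[2^r]$.
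- Right domain $j$ has atoms $z\in\{\pm1\}^r$ and an independent uniformly random function $\sigma_j:[k]\times[2^r]\to\{\pm1\}$.
- The *score* of a left atom $(i,v)$ against a right atom $(j,z)$ is $z_{e(i)}\sigma_j(i,v)$. They are adjacent if the score is $+1$.

For $w\in\mathcal C$, the tuple $\mathbf x^w$ takes label $w_i$ in all copies of $i$. In right domain $j$, it takes $z_e$ to be the majority of $\sigma_j(i,w_i)$ over $i\in e$.

The average score of the left half of $\mathbf x^{w'}$ against the right half of $\mathbf x^w$ is a mean of $J$ independent variables in $[-1,1]$. Its expectation is $s$ times the fraction of positions where $w$ and $w'$ agree. It deviates by more than $s/8$ with probability at most $2\exp(-k^3/(384B))$, and there are at most $2^{2k^2/B}$ pairs of words. So for large $r$ we can fix the $\sigma_j$ such that this average is at least $7s/8$ when $w=w'$, and at most $5s/8$ otherwise.

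Let $w\ne w'$. Pairs on the same side contribute at least as much to $\sum_{i,j}d(x_i^w,x_j^{w'})$ as to $m^2c(\mathbf x^w)$. Comparing the other pairs gives
$$\frac1m\sum_iU_{\mathbf x^{w'}}(x_i^w)\ge c(\mathbf x^w)+\frac{gs}{16}>(1+\varepsilon)\,c(\mathbf x^w).$$
If one function $u$ served both tuples with ratio $1+\varepsilon$, the left side would be at most $\frac1m\sum_iu(x_i^w)\le(1+\varepsilon)c(\mathbf x^w)$. Hence a dictionary has at least $|\mathcal C|$ elements. Since $n=2J2^r\le4^r$ for large $r$, and $B=\Omega(g^2\varepsilon^{-2})$, this proves (ii)(a). ∎

### D.4 The lower bound for running time

Take a formula as in Gap-ETH. Fix a large integer $B$, let $M\to\infty$, and put $\ell=\lceil\sqrt{M/B}\rceil$.

**Registers and holders.** Each variable $v$ has registers $s_v,t_v\in\mathbb F_2$, which represent the value $s_v+t_v$. Each clause $C$ has registers $s^C,t^C\in\mathbb F_2^3$, intended as copies of the registers of its variables.

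Split the clauses, and separately the variables, into as few blocks of size at most $\ell$ as possible. Each block has two *holders*. One owns its $s$-registers and the other owns its $t$-registers. There are $P\le12M/\ell$ holders, each with at most $3\ell$ bits, and at most $12M$ bits in total.

For an assignment $\chi$, the *honest labelling* chooses $s$ uniformly, sets $t=s+\chi$, and makes all copies correct. Both $s$ and $t$ are uniform. So the law of each holder's label is independent of $\chi$, and we take it as that holder's marginal.

**Tests.** A test asks two different holders for one bit each, and passes if the bits agree. Each clause $C$ has thirteen tests.

- Six tests compare $s_v^C$ with $s_v$, and $t_v^C$ with $t_v$, for $v\in C$.
- Seven tests compare $\langle w,s^C\rangle$ with $\langle w,t^C+b_C\rangle+1$, for $w\in\mathbb F_2^3\setminus\{0\}$. Here $b_C$ is the assignment that falsifies $C$.

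Of the last seven, four pass if $s^C+t^C\ne b_C$, and none passes otherwise. So at most ten tests pass. At most nine pass if the assignment $(s_v+t_v)_v$ violates $C$. Exactly ten pass under the honest labelling of a satisfying assignment, and which ten does not depend on $s$.

**Groups.** The tests of one clause share a holder with the tests of at most $4\Delta\ell$ clauses, itself included. Let $q$ be the largest multiple of $B$ not exceeding $\zeta M/(8\Delta\ell)$. For large $M$ we have $q/P\ge\zeta/(192\Delta)$.

While at least $\zeta M/2$ clauses remain, we can greedily remove a *group* of $q$ clauses, no two of which share a holder. In particular, no two share a variable. These groups cover all but at most $\zeta M/2$ clauses. Split each group into $q/B\le\ell$ *cells* of size $B$.

**Checkers.** A random *checker* consists of a uniform group together with, for each of its clauses $C$, an independent uniform test and an independent uniform sign $\sigma_C$. Its labels are the vectors $z\in\{\pm1\}^{q/B}$, with the uniform marginal.

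The checker's tests ask $2q$ distinct holders. Write the two answers for $C$ as signs $\xi_C,\xi'_C$. If $C$ lies in cell $e$, a holder label that gives the answer $\xi$ is adjacent to $z$ exactly when $z_e\sigma_C\xi=1$. Labels of holders that are not asked are never adjacent to $z$. Given a labelling of all holders, the number of holders adjacent to $z$ is therefore
$$q+\sum_ez_eZ_e,\qquad Z_e=\sum_{C\in e}\sigma_C\,\frac{\xi_C+\xi_C'}2.\tag{6}$$
The nonzero terms of $Z_e$ correspond to the tests in $e$ that pass. Let $K_e$ be their number.

The two-sided instance has $M^2$ copies of each holder on the left, and $J=M^2P$ independent random checkers on the right. Thus $n\le2J\,2^{3\ell}$, and $\ln^2n\le9M/B$ for large $M$. The instance is built in time $2^{o(M)}$.

**Completeness.** Suppose that $\chi$ satisfies the formula. Give all copies the same honest labelling.

Fix a checker. Each answer is a nonconstant affine function of the bits $s_v$ of its clause, and the clauses of a group share no variable. So, over the choice of $s$, the $Z_e$ are independent sums of $K_e$ uniform signs. Let $z_e=\operatorname{sign}Z_e$, with independent fair coins for ties. Then $z$ is exactly uniform, so we have defined a coupling of the prescribed marginals. Under it,
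$$\mathbb E\sum_ez_eZ_e=\sum_e\Lambda(K_e).$$

For a random checker, $K_e$ is binomial with parameters $B$ and $\theta_1=10/13$. Hence $\frac Bq\sum_e\Lambda(K_e)\in[0,B]$ has mean $\sqrt{2B\theta_1/\pi}+O(1)$. By Hoeffding's inequality and (6), with probability $1-o(1)$ over the checkers our coupling satisfies
$$\mathbb E\varphi\ge\frac qP\Big(1+\frac{\sqrt{2B\theta_1/\pi}-O(1)}B\Big).\tag{7}$$

**Soundness.** Suppose that the formula is far, and fix any labelling of the $P$ holders. At least $\zeta M/2$ covered clauses are violated. So a random test of a random covered clause passes with probability at most $\theta_0=(10-\zeta/2)/13$.

Averaging over the signs $\sigma_C$ and using concavity of the square root gives
$$\mathbb E\,\frac Bq\sum_e|Z_e|\le\sqrt{2B\theta_0/\pi}+O(1).$$
The average over the $J$ checkers exceeds this expectation by more than 1 with probability at most $\exp(-2J/B^2)$. Since $J\ge M^2$, we can take a union bound over the at most $2^{12M}$ labellings.

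The left half of any tuple consists of $M^2$ such labellings, and $z_eZ_e\le|Z_e|$ always. So with probability $1-o(1)$ every tuple satisfies
$$\varphi\le\frac qP\Big(1+\frac{\sqrt{2B\theta_0/\pi}+O(1)}B\Big).\tag{8}$$

**The gap.** The $O(1)$ terms in (7) and (8) are absolute. By (5), there are $B_0$ and $\kappa_1>0$, depending only on $\zeta,\Delta,g$, such that for $B\ge B_0$ the resulting bounds on $W$ differ by a factor of at least $1+\kappa_1/\sqrt B$.

For small $\varepsilon$, take $B=\lfloor(\kappa_1/2\varepsilon)^2\rfloor$. An algorithm with ratio $1+\varepsilon$ then distinguishes the two cases. Moreover $\varepsilon^{-2}\ln^2n\le72M/\kappa_1^2$. For sufficiently small $\kappa$, the running time in (ii)(b) would contradict Gap-ETH. ∎

## E Proof of Theorem 3

**Upper bound.** By decreasing $\alpha$ slightly we may assume that it is rational. If $\alpha\le2-\delta_1$, then $\psi(\alpha)=O((\alpha-1)^2)$, and we use Lemma 1. Otherwise $\psi(\alpha)\le\ln\frac1{2-\alpha}$, and we use Lemma 2. Theorem 1 gives the result in both cases.

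**Lower bound near 1.** Apply Section D.4 with $a=p_L=p_R=1$ and $b=2$. Since $\psi(1+\varepsilon)\ge\varepsilon^2$, this covers $\alpha<1+\varepsilon_0$ for some $\varepsilon_0>0$.

For $\alpha\ge1+\varepsilon_0$ we need a second reduction. Fix $A\ge1$, let $M\to\infty$, and put $\ell=\lceil A\sqrt M\rceil$.

**Views.** Write each variable as the sum in $\mathbb F_2$ of three *shares*, indexed by $0,1,2$. A *view* consists of a set of $\ell$ clauses and, for each variable in them, one omitted index. The view *holds* the other two shares of each such variable. A *label* assigns values to the shares it holds.

Two labelled views are *compatible* if they agree on all common shares, and together satisfy every clause whose nine shares they jointly hold.

A *pattern* is a pair $(C,h)$ of a clause and an index. A view *shows* $(C,h)$ if it contains $C$ and omits index $h$ for all three variables of $C$.

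Let $H$ be a set of at least $\zeta M/2$ patterns. It contains at least $\zeta M/(18\Delta)$ patterns whose clauses share no variables. Choose a view with a uniform clause set and independent uniform omissions, and let $Z$ count these clauses in the view. Sampling without replacement is dominated in convex order by sampling with replacement [19]. So the view shows no pattern of $H$ with probability at most
$$\mathbb E(26/27)^Z\le\theta:=e^{-\kappa_0\ell},\qquad\kappa_0=\frac{\zeta}{486\Delta}.$$
Sample $m=\lceil12M/\theta\rceil$ independent views. By the Chernoff bound, the following fails with probability at most $2^{3M}e^{-4M}$.

> (∗) For every set $H$ of at least $\zeta M/2$ patterns, at most $2\theta m$ of the views show no pattern of $H$.

Each sampled view is a domain, with its own atoms and the uniform marginal on its labels. Distinct atoms have distance 1 if they are compatible, and 2 otherwise. This is a metric. Also $n\le m2^{6\ell}$, so $\ln^2n=O(A^2M)$.

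**Completeness.** Share a satisfying assignment uniformly at random, independently for each variable. Any two shares of a variable are independent uniform bits, so every view receives a uniform label. All these labels are compatible. Hence $W\le(m-1)/m$.

**Soundness.** Suppose that the formula is far and that (∗) holds. Fix a tuple, and let $\beta$ be the fraction of ordered pairs in $[m]^2$ that are compatible.

Draw two independent lists of $t=\lceil8M/(\kappa_0\ell)\rceil$ independent uniform indices. By two applications of Jensen's inequality, all pairs across the lists are compatible with probability at least $\beta^{t^2}$.

Call a list *deficient* if at least $\zeta M/2$ patterns are shown by none of its views. We claim that, when all pairs across the lists are compatible, one list is deficient.

Suppose neither is. Then more than $(1-\zeta)M$ clauses have all three patterns shown in both lists. Call these clauses good. Each share of a variable in a good clause is held in both lists, so compatibility forces all its holders in the two lists to agree on it. These values define an assignment to the variables of the good clauses.

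For a good clause $C$, take a view in the first list that shows $(C,0)$ and a view in the second that shows $(C,1)$. They jointly hold all nine shares, so the assignment satisfies $C$. This contradicts farness and proves the claim.

By the claim and (∗), for large $M$,
$$\beta^{t^2}\le2\cdot2^{3M}(2\theta)^t\le e^{-M}.$$
Since $t\le9M/(\kappa_0\ell)$, we get $\beta\le\beta_0:=\exp(-\kappa_0^2A^2/81)$. Every tuple therefore costs at least
$$2\,\frac{m-1}m-\beta_0\ge(2-2\beta_0)\,\frac{m-1}m.$$

**The gap.** Choose $A^2=81\kappa_0^{-2}\ln\frac4{2-\alpha}$. Then $2-2\beta_0>\alpha$, so ratio $\alpha$ distinguishes the two cases. For $\alpha\ge1+\varepsilon_0$,
$$\ln\frac4{2-\alpha}\le\psi(\alpha)+\ln8\le\big(1+\varepsilon_0^{-2}\ln8\big)\,\psi(\alpha).$$
Thus $\ln^2n/\psi(\alpha)=O(M)$, with a constant independent of $\alpha$. The instance is built in time $2^{o(M)}$, so a sufficiently small $\kappa$ contradicts Gap-ETH. ∎

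## F Proof of Proposition 1

**$L_p$ spaces.** Rescale and translate a shattered configuration so that $D=1$ and all its points lie in the unit ball. For independent uniform signs $\sigma_i$, let $S=\{i:\sigma_i=-1\}$. Then
$$\mathbb E\sum_{i\le t}\sigma_i\|x_i-y_S\|_p^p\ge\frac t2\big((a+\gamma)^p-a^p\big)\ge\frac{t\gamma^p}2.\tag{9}$$

The scalar function $F(x,y)=|x-y|^p-|x|^p-|y|^p$ is continuous, symmetric and $p$-homogeneous, and it vanishes on the axes. So for each $\xi>0$ there is $K\ge1$ with
$$|F(x,y)|\le\xi|x|^p+\xi K^p|y|^p.$$
Fix a point $\omega$ of the underlying measure space, write $x_i$ for $x_i(\omega)$, and let $A^p=\frac1t\sum_i|x_i|^p$. We bound $\sum_i\sigma_iF(x_i,y)$ for real $y$.

- If $|y|>KA$, the bound on $F$ with its arguments exchanged gives $\sum_i|F(x_i,y)|\le2\xi t|y|^p$.
- If $|y|\le KA$, the indices with $|x_i|>K^2A$ contribute at most $2\xi tA^p$.
- In that same case, the set $I$ of remaining indices contributes at most $\int_{-KA}^{KA}\big|\sum_{i\in I}\sigma_i\partial_yF(x_i,y)\big|\,dy$. This has expectation at most $C_{K,p}A^p\sqrt t$.

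Integrate over $\omega$, using $\int A^p\le1$ and $\|y_S\|_p\le1$. The terms $\sigma_i\|x_i\|_p^p$ have mean zero, and the terms $\sigma_i\|y_S\|_p^p$ contribute at most $\sqrt t$ in total. So the left side of (9) is at most $4\xi t+(C_{K,p}+1)\sqrt t$. Taking $\xi=\gamma^p/16$ bounds $t$.

**Doubling spaces and balls.** The shattered points $x_i$ are $\gamma D$-separated and lie in a set of diameter at most $D$. The doubling condition bounds their number. They are also shattered by closed balls, so their number is at most the VC dimension of balls.

**$\ell_\infty$ and Wasserstein spaces.** Consider the bipartite graph of the relation $i\in S$. Give its edges length 1 and all other pairs length 2. This metric embeds isometrically in $\ell_\infty$. By [20, Theorem 1], its $1/p$-th power embeds in the $p$-Wasserstein space over $\mathbb R^3$ with distortion arbitrarily close to 1. In both cases the margin is independent of $t$.

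**Schatten classes.** On qubits $0,1,\dots,t$, use the Pauli matrices $x_i=Z_i$ and $y_S=X_0\prod_{i\in S}X_i$. Normalize the norm so that the identity has norm 1. All distances are then at most 2.

If $i\in S$, the two matrices anticommute, and $\|x_i-y_S\|_p=\sqrt2$. If $i\notin S$, they commute and their product is a traceless involution. Half the singular values of $x_i-y_S$ are then 2 and half are 0, so $\|x_i-y_S\|_p=2^{1-1/p}$.

These two values differ when $p\ne2$. Replacing each $S$ by its complement if necessary gives shattered sets of every size at a fixed margin. ∎
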